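# Identifiability of linear regression for elastic curves

Claude

*Autonomous unpublished manuscript*

**Abstract.** In quotient linear regression for curves, a predictor that is affine on square-root-velocity level is seen only modulo re-parametrization, and the re-parametrization may change with the covariates. We determine all pairs of square integrable coefficient functions that give the same regression function on a convex covariate domain. They differ by one common warping and by explicit rearrangements within straight segments of fixed direction. This yields a necessary and sufficient condition for identifiability, without smoothness, spline or genericity assumptions. Under the same condition, convergence of the predicted curves implies convergence of the coefficients. The result depends on the degree of the predictor: for spline coefficients and curves without straight segments, quadratic models are identifiable, whereas cubic models need not be.

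## 1 Introduction: Coefficients of regression in a quotient space

A main reason to fit a linear model is that its coefficients can be interpreted. Steyer, Stöcker and Greven (2023b) carry this over to curves in $\mathbb R^d$ whose parametrization is irrelevant, such as outlines of anatomical objects. They represent a curve $y$ by its square-root-velocity (SRV) transform $\dot y/\sqrt{|\dot y|}$ (Srivastava and Klassen, 2016) and model the conditional Fréchet mean as
$$x\mapsto[\beta_0+x_1\beta_1+\dots+x_k\beta_k],$$
where brackets denote the class modulo re-parametrization. The functions $\beta_j$ then describe where on the curve a covariate acts.

Warping all $\beta_j$ in the same way leaves this regression function unchanged. However, the quotient is taken point-wise in $x$. Two predictors therefore define the same model as soon as they differ by a warping $\gamma_x$ that depends on $x$ in an arbitrary way. We ask whether $\gamma_x$ can always be chosen independently of $x$. If it cannot, one regression function has several conflicting interpretations. General properties of isometric actions do not settle the question, since the corresponding statement already fails for planar rotations (Section 3.2).

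The closest earlier result is due to Steyer et al. (2023a). They show that in certain spline spaces of low degree a single curve determines its spline coefficients, and does so continuously. This is the basis of the coefficient-based inference in Steyer et al. (2023b). It relies on warping leading out of the spline space, so it does not cover the model with square integrable coefficients or limits of fits with more and more knots. For scalar functions under random time warping, Chakraborty and Panaretos (2021) use the invariance of total variation to prove identifiability for rank one processes, and give counterexamples of rank two. Recent extensions of elastic regression (Matteo et al., 2026; Pfeuffer et al., 2026) concentrate on estimating conditional mean shapes. To our knowledge, the question above has not been addressed.

We answer it for every dimension $d$ and every number of covariates $k$. Like Chakraborty and Panaretos, we use arc length as an invariant coordinate. A fixed parameter value $t$ then moves along a quadratic function of $x$, so each predictor rules the family of curves by parabolas. The main step shows that two such rulings can cross only where the curves are straight.

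Section 2 contains the classification and its consequences for estimation and for discrete covariates. Section 3 treats polynomial predictors and larger groups, and Section 4 concludes. Proofs are collected in the appendix.

## 2 Identifiability and the particular role of straight segments

We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the $\mathbb L_2$ norm on $[0,1]$. Let $\bar\Gamma$ be the set of absolutely continuous, non-decreasing maps of $[0,1]$ onto itself, and $\Gamma$ the group of those with $\dot\gamma>0$ a.e. For square integrable vector or matrix valued functions put
$$q*\gamma=(q\circ\gamma)\sqrt{\dot\gamma},\qquad \operatorname{dist}(q,\tilde q)=\inf_{\gamma\in\Gamma}\|q-\tilde q*\gamma\|,$$
and let $[q]$ be the set of functions at distance zero from $q$.

**Lemma 2.1** (Equivalence classes; Lahiri et al., 2015; Bruveris, 2016). *Each class $[q]$ contains exactly one element $q^\circ$ for which $|q^\circ|$ is a.e. constant, and $[q]=q^\circ*\bar\Gamma$. If $q\ne0$ a.e., then also $[q]=q*\bar\Gamma$. Two functions are equivalent if and only if their curves $t\mapsto\int_0^tq|q|$ have the same arc length parametrization.*

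We call $q^\circ$ *normalized*. Let $\mathcal X\subset\mathbb R^k$ be compact and convex with non-empty interior. Throughout, $z=(1,x_1,\dots,x_k)^\top$. We collect the coefficients in $B=(\beta_0,\dots,\beta_k)\in\mathbb L_2([0,1],\mathbb R^{d\times(k+1)})$ and write
$$f_B(x)=[Bz],\qquad x\in\mathcal X.$$
Lemma 2.1 applies to $B$ as well. Thus $[\tilde B]=[B]$ means that the coefficients agree up to one common warping.

### 2.1 Predictors with the same regression function

**Definition 2.2** (Flat and flexible intervals). An open interval $J\subset[0,1]$ is *flat* for $B$, with direction a unit vector $e$, if for a.e. $t\in J$
$$B(t)z\in[0,\infty)\,e\quad\text{for all }x\in\mathcal X.$$
Its *Gram matrix* is $\int_JB^\top B$. A flat interval is *flexible* if its Gram matrix has rank at least two.

On a flat interval, every predicted curve runs along a segment in direction $e$. Only the length of this segment is visible, and the length depends on $B$ through the Gram matrix alone. For instance, $(1+x(2t-1))e$ and $(1-x(2t-1))e$ give the same model for $|x|\le1$. Our main result states that there is no other ambiguity.

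**Theorem 2.3** (Classification). *Let $B$ and $\tilde B$ be normalized. Then $f_B=f_{\tilde B}$ if and only if there is an at most countable family of disjoint open intervals such that*

*i) $B=\tilde B$ a.e. outside their union, and*

*ii) each interval is flat for both $B$ and $\tilde B$, with the same direction and the same Gram matrix.*

The proof also applies to limits of predictors, which leads to the following equivalence.

**Theorem 2.4** (Identifiability and continuity). *For any $B$ the following are equivalent.*

*i) $B$ has no flexible interval.*

*ii) $f_{\tilde B}=f_B$ implies $[\tilde B]=[B]$.*

*iii) $f_{B_n}(x)\to f_B(x)$ for all $x\in\mathcal X$ implies $\|B_n^\circ-B^\circ\|\to0$.*

A non-zero affine function that is non-negative on $\mathcal X$ is positive in the interior. Hence i) holds as soon as the curve $f_B(x)$ has no straight segment for *one* interior point $x$. In that case the unparametrized mean curves determine which of their points correspond to each other, whether or not the model is geodesic. They also determine all predictions outside $\mathcal X$.

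The continuity in iii) cannot in general be improved to a Lipschitz bound. Take $k=1$ and the null model $B=(\beta_0,0)$ with $0\ne\beta_0\in C^2$, which satisfies i). Put $\eta(t)=t(1-t)$ and $\zeta=\eta\dot\beta_0+\dot\eta\beta_0/2$. Then $\zeta\neq0$, because $2\zeta^\top\beta_0$ is the derivative of $\eta|\beta_0|^2$. Taylor expansion gives
$$\beta_0*(\mathrm{id}+\varepsilon x\eta)=\beta_0+\varepsilon x\zeta+O(\varepsilon^2).$$
A slope $\varepsilon\zeta$ thus changes the regression function by only $O(\varepsilon^2)$.

### 2.2 Consistency of the estimated coefficients

Let $(X_i,Y_i)$ be independent copies of $(X,Y)$, where $X$ has support $\mathcal X$ and $Y$ is an SRV curve with $\mathbb E\|Y\|^2<\infty$. With $Z=(1,X^\top)^\top$, define the risk $\Psi(A)=\mathbb E\operatorname{dist}(Y,AZ)^2$ and its empirical version $\Psi_n$. Steyer et al. (2023b) show that accumulation points of the fitted regression functions minimize the risk. To obtain convergence, we assume that the minimizing regression function is well separated:

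**(W)** $B$ minimizes $\Psi$ over $\mathbb L_2$, and $\Psi(A_n)\to\Psi(B)$ implies $f_{A_n}(X)\to f_B(X)$ in probability.

This condition concerns only the unparametrized curves. It holds, for example, if for almost every $x$ all minimizing sequences of $p\mapsto\mathbb E(\operatorname{dist}(Y,p)^2\mid X=x)$ converge to $f_B(x)$. Petersen and Müller (2019) make an assumption of the same type.

**Corollary 2.5** (Consistency). *Assume (W) and that $B$ has no flexible interval. If $\Psi_n(\hat B_n)\le\Psi_n(B)+o(1)$ almost surely, then $\|\hat B_n^\circ-B^\circ\|\to0$ almost surely.*

This covers least squares estimators over any sequence of spline spaces whose distance to $B$ tends to zero. The number of knots may grow arbitrarily fast, and no penalty is needed.

### 2.3 Extensions to discrete covariates

A single binary covariate does not identify its coefficient, since the two group means can be warped separately. A continuous covariate removes this freedom. This is the design of the hippocampus study in Steyer et al. (2023b), where age enters together with disease group and sex.

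**Corollary 2.6** (Categorical covariates). *Consider the predictor $Bz+Aw$, where $x\in\mathcal X$ and $w$ ranges over a set that affinely spans $\mathbb R^l$. Assume that $(\beta_1,\dots,\beta_k)\ne0$ a.e. and that none of the matrices $B_w=(\beta_0+Aw,\beta_1,\dots,\beta_k)$ has a flexible interval. Then the regression function determines $[(B,A)]$.*

No finite design can replace $\mathcal X$ in Theorem 2.4. For $d=1$, the predictor $x-t$ has no flat interval on $\mathcal X=[0,1]$. Reversing it on a $t$-interval that contains no design point preserves the predictions at all design points. The reversal is not a common warping, since $\beta_1\equiv1$ is fixed only by the identity. Under a rank condition, however, few points suffice.

**Lemma 2.7** (Four design points). *Let $k=1$, and let $\beta_0,\beta_1$ be continuous and linearly independent at every $t\in[0,1]$. If $f_{\tilde B}=f_B$ at four distinct points, then $[\tilde B]=[B]$.*

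## 3 Alternative model spaces

### 3.1 Polynomial predictors

Steyer et al. (2023b) suggest smooth non-linear covariate effects as an extension of their model. The simplest case is $q_x=\sum_{j=0}^mx^j\beta_j$ with $k=1$. Here identifiability has a sharp threshold. By a spline we mean any piecewise polynomial with finitely many pieces.

**Theorem 3.1** (Degree threshold). *Let $q_x$ and $\tilde q_x$ be predictors of degree at most $m$ in $x$ whose coefficients are splines, with arbitrary knots and degrees. Assume that $[q_x]=[\tilde q_x]$ for all $x\in\mathcal X$ and that none of these curves contains a straight segment. If $m\le2$, then $[(\beta_0,\dots,\beta_m)]=[(\tilde\beta_0,\dots,\tilde\beta_m)]$. For $m\ge3$ this conclusion can fail.*

The counterexample is explicit. For $|x|\le1/2$ let
$$h_x(t)=1+x(2t-1),\qquad r_x(t)=\int_0^th_x^2,\qquad q_x=h_x\begin{pmatrix}1\\ r_x\end{pmatrix}.$$
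This predictor is cubic in $x$ and polynomial in $t$. Its curves are strictly convex, since their slope $r_x$ increases strictly. As $r_x(1)=1+x^2/3$ is even in $x$, the map $\gamma_x=r_x^{-1}\circ r_{-x}$ is a diffeomorphism of $[0,1]$, and $q_x*\gamma_x=q_{-x}$.

Hence $q_x$ and $\tilde q_x=q_{-x}$ define the same model. A common warping would have to fix $q_0=(1,t)^\top$ and so be the identity, but $\tilde\beta_1=-\beta_1\ne0$. Even the sign of the linear effect is undetermined.

### 3.2 Side-remark on closed curves and rotations

It matters that warpings fix the end points. Identify $\mathbb R^2$ with $\mathbb C$ and let $\beta_0(t)=e^{2\pi it}$. The predictors $(1+ix)\beta_0$ and $(1-ix)\beta_0$ describe circles. For each $x$ they differ by a shift of the starting point, or equally by a rotation. Yet every complex linear isometry $g$ satisfies
$$\|g\beta_0-\beta_0\|^2+\|g(i\beta_0)+i\beta_0\|^2=4.$$
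So the two coefficient pairs stay a positive distance apart when shifts or rotations are added to the group.

## 4 Conclusion and Outlook

For linear predictors, the point-wise quotient loses one common warping and the arrangement of the coefficients within flat intervals, and nothing else. In the absence of flexible intervals, local covariate effects are properties of the regression function and do not depend on the spline space used for fitting.

Several questions remain. We have proved the quadratic case only for spline coefficients and one covariate. Corollary 2.5 concerns fully observed curves and approximate global minimizers, which an alternating algorithm need not find, and it gives no rate. Finally, Section 3.2 shows that a classification modulo rotations or starting points must contain further exceptions.

## A Proofs and Computations

### A.1 Tracks and rulings

Fix a normalized $B\ne0$ and let $U$ be the interior of $\mathcal X$. For $x\in U$, let $L(x)=\|Bz\|^2$ be the length of $f_B(x)$, and let $c(\cdot,x)$ be its arc length parametrization starting at $0$. On
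$$\Omega=\{(s,x):x\in U,\ 0\le s\le L(x)\}$$
define the unit tangent $T=\partial_sc$, which exists for a.e. $s$, and $M(s,x)=\int_0^sTT^\top$. These objects depend only on $f_B$. By Lemma 2.1 and a change of variables, every $p\in f_B(x)$ satisfies
$$\int_0^tp|p|=c(s,x),\qquad\int_0^tpp^\top=M(s,x),\qquad\text{where }s=\int_0^t|p|^2.\tag{1}$$

**Definition A.1** (Ruling). A *ruling* of $f_B$ is a family of polynomials $\tau_u(x)=z^\top H(u)z$, $u\in[0,1]$, called *tracks*, with the following properties.

a) The matrices $H(u)$ are symmetric with positive semi-definite increments, $\operatorname{tr}H(u)=u\|B\|^2$, $\tau_0=0$ and $\tau_1=L$.

b) The map $x\mapsto M(\tau_u(x),x)$ is a polynomial of degree at most two.

c) The map $x\mapsto c(\tau_u(x),x)$ is differentiable, with derivative bounded and continuous on $[0,1]\times U$.

By a), $H$ is continuous, and tracks of two rulings can be identical only if their indices agree. We identify a track with its graph in $\Omega$.

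Every normalized $\tilde B$ with $f_{\tilde B}=f_B$ gives a ruling via $H(u)=\int_0^u\tilde B^\top\tilde B$. Indeed, $L$ determines $H(1)$, so $\|\tilde B\|=\|B\|$. Properties b) and c) follow from (1), because $q\mapsto q|q|$ has a Lipschitz derivative. The ruling given by $B$ itself is denoted by
$$\sigma_t(x)=z^\top G(t)z,\qquad G(t)=\int_0^tB^\top B.$$

Let $\tau$ be any ruling. For $(s,x)\in\Omega$ choose $t,u$ with $\sigma_t(x)=\tau_u(x)=s$ and put
$$v(s,x)=\nabla(\sigma_t-\tau_u)(x),\qquad V(s,x)=D\big[c(\sigma_t(\cdot),\cdot)-c(\tau_u(\cdot),\cdot)\big](x).$$
These do not depend on the choice. If $t<t'$ are both admissible, the non-negative polynomial $\sigma_{t'}-\sigma_t$ vanishes to second order at $x$, and it dominates $|c(\sigma_{t'}(\cdot),\cdot)-c(\sigma_t(\cdot),\cdot)|$. The same holds for $u$. Passing to convergent subsequences of indices shows that $v$ and $V$ are continuous.

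Since $v=0$ for $s\in\{0,L(x)\}$, the *crossing set* $\mathcal O=\{v\ne0\}$ is open in $\mathbb R^{1+k}$.

**Lemma A.2** (Crossing). *On $\mathcal O$, the tangent $T$ exists everywhere, is continuous, and is locally constant along every track of either ruling.*

*Proof.* For $s=\sigma_t(x)$ we have
$$|c(s,x)-c(s',x')|\le|c(\sigma_t(x),x)-c(\sigma_t(x'),x')|+|\sigma_t(x')-s'|.$$
So $c$ is Lipschitz on $\Omega$, and by Rademacher's theorem it is differentiable a.e. in $\mathcal O$. At such points the chain rule gives $V=(\partial_sc)\,v^\top$. Thus $\partial_sc$ agrees a.e. with the continuous function $Vv/|v|^2$. Integrating in $s$ on boxes in $\mathcal O$ and using the continuity of $c$ shows that $T=Vv/|v|^2$ everywhere on $\mathcal O$. In particular $|T|=1$ there.

Now let $\sigma_t$ and $\tau_u$ pass through $(s_0,x_0)\in\mathcal O$. Put $e=T(s_0,x_0)$, $v_0=v(s_0,x_0)$ and
$$E(x)=\int_{\tau_u(x)}^{\sigma_t(x)}\big(1-(e^\top T(s,x))^2\big)\,ds.$$
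By b), $E$ is a polynomial of degree at most two. By the continuity of $T$, $E(x_0+h)=o(|h|)$. Hence $E(x_0+h)$ is a quadratic form in $h$, and in particular even.

On the other hand, the integrand is non-negative. If $v_0^\top h>0$, then
$$E(x_0+\varepsilon h)\ge0\ge E(x_0-\varepsilon h)$$
for small $\varepsilon>0$. The quadratic form therefore vanishes on a half-space, so $E\equiv0$.

For $x$ near $x_0$ with $\sigma_t(x)\ne\tau_u(x)$, it follows that $T=\pm e$ between the two tracks, and continuity excludes the minus sign. Such $x$ are dense, so $T=e$ on both tracks near $x_0$. ∎

Differentiating (1) in $t$ for a countable dense set of $x$, and then using continuity in $x$, we obtain for a.e. $t$
$$B(t)z\in[0,\infty)\,T(\sigma_t(x),x)\quad\text{for all }x\text{ with }(\sigma_t(x),x)\in\mathcal O.\tag{2}$$

**Lemma A.3** (Flatness). *Every connected component $J$ of the open set $\{t:\sigma_t\ne\tau_t\}$ is flat for $B$.*

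*Proof. Step 1: for $u\in J$, the set $\mathcal O$ is dense on the tracks $\tau_u$ and $\sigma_u$.* Let $W\subset U$ be an open ball. The closed sets $\{t:\sigma_t\le\tau_u\text{ on }W\}$ and $\{t:\sigma_t\ge\tau_u\text{ on }W\}$ are non-empty and disjoint, so they do not cover $[0,1]$. Hence some $\sigma_t-\tau_u$ takes both signs on $W$. Having degree at most two, it has a simple zero on a segment in $W$, and this zero gives a point of $\mathcal O$. The argument for $\sigma_u$ is symmetric.

*Step 2: for $u\in J$, the tangent takes a single value $e(u)$ at the points of $\mathcal O$ on $\tau_u$.* Take two such points, over $x'$ and $x''$. By Lemma A.2 we may move $x''$ slightly, so that $h=x''-x'$ is not orthogonal to $v(\tau_u(x'),x')$. Restrict all polynomials to the line $x'+\xi h$, $\xi\in\mathbb R$. On this line write $\tau=\tau_u$ and $Bz=q_\xi=q_0+\xi\beta$. By the choice of $h$, no $\sigma_t$ coincides with $\tau$ on the line.

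Call $\xi_0\in(0,1)$ exceptional if the point of $\tau$ over it is not in $\mathcal O$. Then $\tau-\sigma_t=w(\xi-\xi_0)^2$ for some $t$ and some $w\ne0$. There is at most one exceptional point with $w>0$. Otherwise the larger of the two corresponding tracks $\sigma_t\le\tau$ would touch $\tau$ twice and so coincide with it. The same holds for $w<0$.

By Lemma A.2, it therefore suffices to show that the values $e_-$ and $e_+$ of $T$ along $\tau$ on the two sides of an exceptional point $\xi_0$ agree. We treat $w>0$. The other case is the same with decreasing $t$.

Let $a$ be the largest index with $\sigma_a\le\tau$ on the line. Then $\tau-\sigma_a=w_a(\xi-\xi_0)^2$ with $w_a>0$, and $a<1$ because $\sigma_1\ge\tau$. For $t>a$ close to $a$, the polynomial $\tau-\sigma_t$ has a positive leading coefficient and takes a negative value. So it has two simple zeros $\xi_-(t)<\xi_+(t)$. The intervals $I_t=[\xi_-(t),\xi_+(t)]$ are nested and shrink to $\{\xi_0\}$ as $t\downarrow a$. Let $\delta(t)$ be the length of $I_t$.

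Simple zeros give points of $\mathcal O$, so $\xi_-(t)<\xi_0<\xi_+(t)$. By (2),
$$q_{\xi_\pm(t)}(t)\in[0,\infty)\,e_\pm\quad\text{for a.e. }t>a\text{ close to }a.$$
Suppose $e_-\ne e_+$, and let $1/\kappa>0$ be the distance from $e_+$ to the ray $[0,\infty)e_-$. Then for a.e. such $r$,
$$|q_{\xi_+(r)}(r)|\le\kappa\,|q_{\xi_+(r)}(r)-q_{\xi_-(r)}(r)|=\kappa\,\delta(r)|\beta(r)|.$$
Consequently $|q_\xi(r)|\le(\kappa+1)\delta(t)|\beta(r)|$ for all $\xi\in I_t$ and a.e. $r\in(a,t)$. At the end point $\xi$ of $I_t$ farthest from $\xi_0$ this gives
$$\frac{w_a}{4}\,\delta(t)^2\le(\tau-\sigma_a)(\xi)=(\sigma_t-\sigma_a)(\xi)=\int_a^t|q_\xi|^2\le(\kappa+1)^2\delta(t)^2\int_a^t|\beta|^2.$$
Dividing by $\delta(t)^2$ and letting $t\downarrow a$ contradicts $w_a>0$.

*Step 3: conclusion.* For $u\in J$, choose a track $\sigma_t$ that meets $\tau_u$ at a point of $\mathcal O$. Over a small ball $W$ around that point, $\sigma_t$ stays in $\mathcal O$ and has $T=e(u)$. Since $\sigma_t-\tau_u$ changes sign on $W$, so does $\sigma_t-\tau_{u'}$ for $u'$ near $u$. Hence $e(u')=e(u)$, and $e(u)=e$ is constant on $J$.

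At the end points of $J$ the tracks of the two rulings coincide, so $v=0$ on them. For $t\in J$, every point of $\mathcal O$ on $\sigma_t$ therefore lies strictly between these two tracks, and thus on some $\tau_u$ with $u\in J$. So $T=e$ there. By Step 1 and (2), for a.e. $t\in J$ we have $B(t)z\in[0,\infty)e$ for a dense set of $x$, and hence for all $x\in\mathcal X$. ∎

### A.2 Proof of Theorem 2.3

Assume i) and ii), and fix $x$. For $t$ outside the intervals, $\int_0^t|Bz|^2$ and $\int_0^tBz|Bz|$ agree with their counterparts for $\tilde B$. Within an interval, both curves traverse the same segment monotonically. So they have the same arc length parametrization.

Conversely, let $f_B=f_{\tilde B}$. The case $B=0$ is trivial. Otherwise let $\tau$ be the ruling of $\tilde B$ and take the components $(a,b)$ of $\{t:\sigma_t\ne\tau_t\}$. By Lemma A.3 they are flat for $B$, and by symmetry for $\tilde B$. The Gram matrices agree because $\sigma_a=\tau_a$ and $\sigma_b=\tau_b$. Both directions equal that of the non-zero vector $c(\sigma_b(x),x)-c(\sigma_a(x),x)$, for any $x\in U$.

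On the complement of these intervals, (1) gives $\int_0^tBz|Bz|=\int_0^t\tilde Bz|\tilde Bz|$. Absolutely continuous functions have equal derivatives a.e. on the set where they agree, and $q\mapsto q|q|$ is injective. So $Bz=\tilde Bz$ a.e. on the complement. Using $k+1$ affinely independent values of $x$ gives i). ∎

### A.3 Proof of Theorem 2.4

If $B=B^\circ*\gamma$, a change of variables shows that $(a,b)$ is flexible for $B$ exactly when $(\gamma(a),\gamma(b))$ is flexible for $B^\circ$. We may thus assume that $B$ and all $B_n$ are normalized. Clearly iii) implies ii).

*ii) implies i).* On a flexible interval $J$, the function $B$ is not a.e. constant, since a constant flat $B$ has a Gram matrix of rank at most one. Some cyclic shift within $J$ therefore gives a normalized $\tilde B\ne B$. Then $f_{\tilde B}=f_B$ by Theorem 2.3, while $[\tilde B]\ne[B]$ by Lemma 2.1.

*i) implies iii).* It suffices to find, within any subsequence, a further subsequence converging to $B$. Put $G_n(t)=\int_0^tB_n^\top B_n$. Since $\|B_nz\|\to\|Bz\|$ for all $x$, we have $G_n(1)\to G(1)$ and $\|B_n\|\to\|B\|$. This settles the case $B=0$. In general it shows that the $B_n$ are uniformly bounded. Hence the functions
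$$G_n(t),\qquad M_n(t,x)=\int_0^tB_nz(B_nz)^\top,\qquad C_n(t,x)=\int_0^tB_nz|B_nz|,\qquad D_xC_n(t,x)$$
are uniformly bounded and uniformly Lipschitz. By the Arzelà–Ascoli theorem we may assume that they converge uniformly. Let $H=\lim G_n$ and $\tau_t=z^\top H(t)z$.

For fixed $x\in U$ choose $p_n\in f_B(x)$ with $\|p_n-B_nz\|\to0$. Applying (1) to $p_n$ shows that
$$C_n(t,x)\to c(\tau_t(x),x),\qquad M_n(t,x)\to M(\tau_t(x),x).$$
Therefore $\tau$ is a ruling of $f_B$.

Suppose $(a,b)$ is a component of $\{t:\sigma_t\ne\tau_t\}$. By Lemma A.3 and i), the matrix $G(b)-G(a)$ has rank one. For $t\in(a,b)$, both $G(t)-G(a)$ and $H(t)-G(a)$ lie between $0$ and this matrix in the semi-definite order, so both are multiples of it. Their traces agree, and hence $G(t)=H(t)$, a contradiction. Thus $\tau=\sigma$.

Write $q_n=B_nz$ and $q=Bz$. We have shown that the primitives of the bounded functions $B_n^\top B_n$ and $q_n|q_n|$ converge to those of $B^\top B$ and $q|q|$. So these functions converge weakly in $\mathbb L_2$. With $\Pi(t)$ the orthogonal projection onto $\ker B(t)$, it follows that
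$$\int_0^1\big||q|q_n-|q_n|q\big|^2=2\int_0^1\Big(|q|^2|q_n|^2-(q|q|)^\top(q_n|q_n|)\Big)\to0,$$
$$\int_0^1|B_n\Pi|^2=\int_0^1\operatorname{tr}(\Pi B_n^\top B_n)\to0.$$
Pass to a subsequence along which the left-hand integrands tend to zero a.e., for a countable dense set of $x$. Then for a.e. $t$, every accumulation point $A$ of $B_n(t)$ satisfies
$$|A|=|B(t)|,\qquad \ker B(t)\subset\ker A,\qquad |B(t)z|\,Az=|Az|\,B(t)z\quad(x\in\mathcal X).$$
The second relation gives $A=SB(t)$ for some $d\times d$ matrix $S$. By the third, all non-zero vectors $B(t)z$ are eigenvectors of $S$ with non-negative eigenvalue. Their multiples fill an open subset of the range of $B(t)$, so this range lies in a single eigenspace. Hence $A=\lambda B(t)$ with $\lambda\ge0$, and the first relation gives $\lambda=1$. So $B_n\to B$ a.e., and by dominated convergence in $\mathbb L_2$. ∎

### A.4 Proof of Corollary 2.5

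Let $P$ be the law of $(X,Y)$ and $P_n$ the empirical measure. Almost surely, $P_n\to P$ weakly and the second moments converge. On a Polish space this is equivalent to convergence in the Wasserstein distance $W_2$ (Villani, 2009, Theorem 6.9). Fix an outcome for which this and the assumed inequality hold.

The map $(x,y)\mapsto\operatorname{dist}(y,Az)$ is Lipschitz with constant $1+\|A\|$, so
$$\big|\Psi_n(A)^{1/2}-\Psi(A)^{1/2}\big|\le(1+\|A\|)\,W_2(P_n,P).$$
Moreover,
$$\frac1n\sum_{i=1}^n\|\hat B_nZ_i\|^2\le2\Psi_n(\hat B_n)+\frac2n\sum_{i=1}^n\|Y_i\|^2,$$
and $\frac1n\sum_iZ_iZ_i^\top$ has a positive definite limit. Hence $\|\hat B_n\|$ is bounded and $\Psi(\hat B_n)\to\Psi(B)$.

By (W), every subsequence has a further subsequence along which $f_{\hat B_n}\to f_B$ on a dense subset of $\mathcal X$. These functions are uniformly Lipschitz, so they converge everywhere, and Theorem 2.4 applies. ∎

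### A.5 Proof of Corollary 2.6 and Lemma 2.7

For the corollary, let $(\tilde B,\tilde A)$ give the same regression function. By Theorem 2.4 and Lemma 2.1, $\tilde B_w=B_w*\gamma_w$ with $\gamma_w\in\bar\Gamma$. With $S=(\beta_1,\dots,\beta_k)$ this implies
$$\int_0^{\gamma_w(t)}|S|^2=\int_0^t|\tilde S|^2.$$
As $S\neq0$ a.e., $\gamma_w=\gamma$ does not depend on $w$. Since the values of $w$ span affinely, $(\tilde B,\tilde A)=(B,A)*\gamma$. ∎

For the lemma, put $q_i=\beta_0+x_i\beta_1$ for $i=1,\dots,4$. By Lemma 2.1, $\tilde q_i=q_i*\gamma_i$ with $\gamma_i\in\bar\Gamma$. The divided difference weights $\lambda_i=\prod_{j\ne i}(x_i-x_j)^{-1}$ annihilate quadratic polynomials. Applying them to $\int_0^u\tilde q_i\tilde q_i^\top$ and to $\int_0^{\gamma_4(u)}q_iq_i^\top$ and subtracting gives
$$\sum_{i=1}^3\lambda_i\int_{\gamma_4(u)}^{\gamma_i(u)}q_iq_i^\top=0.$$
The outer squares of three pairwise non-parallel vectors are linearly independent, and here they are so uniformly in $t$ by compactness. Let $\delta(u)=\max_i|\gamma_i(u)-\gamma_4(u)|$. Freezing the integrands at $\gamma_4(u)$ gives $\delta\le C\delta\,\omega(\delta)$, where $C$ is a constant and $\omega$ is a modulus of continuity of the $q_iq_i^\top$. So $\delta$ omits an interval $(0,\varepsilon)$. Since $\delta$ is continuous and $\delta(0)=0$, all $\gamma_i$ agree. ∎

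### A.6 Proof of Theorem 3.1

It remains to treat $m=2$. We delete pieces on which all coefficients of a predictor vanish, which does not change its class. If nothing remains, the claim is trivial. Define $c$ and $M$ as in A.1. The tracks $\sigma_t(x)=\int_0^t|q_x|^2$ and $\tau_u(x)=\int_0^u|\tilde q_x|^2$ now have degree at most four.

Choose an open interval $U\subset\mathcal X$, to be shrunk finitely often, with two properties. First, for $x\in U$ neither predictor vanishes identically on a piece, so that the tracks increase strictly with their index. Second, any two tracks belonging to knots, including $0$ and $1$, are identical or disjoint over $U$.

It suffices to show that the two predictors have the same set of tracks. Indeed, warp each predictor so that it is normalized at one fixed $x_0\in U$. Equal tracks then have equal indices, and differentiating (1) gives $q_x=\tilde q_x$ for all $x\in U$.

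We consider one *block*, that is, the region between two consecutive tracks $\sigma_a=\tau_{\tilde a}$ and $\sigma_b=\tau_{\tilde b}$ that belong to knots of both predictors. The remaining knot tracks cut the block into strips. Each strip is covered by one piece of each predictor, and neighbouring strips share a piece.

*Step 1: a common coordinate.* Let $F=\mathbb R(x)$. On a piece $I$, the matrix $\int_0^tq_xq_x^\top$ is a non-constant polynomial $P_I\in F[t]^{d\times d}$, and likewise for the pieces of $\tilde q$. If two pieces cover a common strip, both polynomials parametrize $M$ on this open set by (1). Their entries therefore satisfy the same polynomial relations over $F$. Passing from strip to strip, this holds for all pieces of the block.

We use Lüroth's theorem in its polynomial form (Schinzel, 2000, Chapter 1): a field between $F$ and $F(t)$ that contains a non-constant polynomial equals $F(R)$ for some $R\in F[t]$. Apply it to the field generated by the entries of one $P_I$. This gives
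$$P_I=N\circ R_I,\qquad R_I=\rho\circ P_I,\tag{3}$$
with $R_I\in F[t]$ and rational maps $N,\rho$ over $F$. Since $P_I$ has no finite pole, $N$ is a polynomial.

Because all pieces satisfy the same relations, (3) holds for each of them with the same $N$ and $\rho$. Each $R_I$ is a polynomial, as a finite pole would be a pole of $P_I$. Shrink $U$ to avoid the poles in $x$ of all coefficients involved.

If $I$ and $\tilde I$ cover a strip and $\sigma_t(x)=\tau_u(x)$ in it, then $R_I(t,x)=R_{\tilde I}(u,x)$. This follows from (3) where the denominator of $\rho$ is non-zero, and extends by continuity to the strip with its bounding tracks. As neighbouring strips share a piece, these functions define one continuous function $r(s,x)$ on the block.

Its restrictions to the tracks, $R_t=r(\sigma_t(\cdot),\cdot)$ and $\tilde R_u=r(\tau_u(\cdot),\cdot)$, form two continuous paths with common end points in a finite-dimensional real subspace of $F$. Let $\mathcal R$ be their union. After an affine change of $r$ over $F$, we may assume that $R_a=0$ and that $\mathcal R$ consists of real polynomials without a common complex zero. Let $n$ be their maximal degree.

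*Step 2: counting degrees.* Write $N(r)=\sum_{j=0}^pN_j(x)r^j$ with $N_p\ne0$. For every $R\in\mathcal R$, the matrix $N(R)$ is a polynomial in $x$ of degree at most four.

For each $x_1\in\mathbb C$, the values $R(x_1)$, $R\in\mathcal R$, form a connected set with more than one point, and hence an infinite set. Suppose the $N_j$ had a pole at $x_1$, of maximal order $\ell>0$. Then $(x-x_1)^\ell N(r)$, evaluated at $x_1$, would be a non-zero polynomial in $r$ vanishing on this set. So all $N_j$ are polynomials.

The coefficients of $x^n$ in the elements of $\mathcal R$ also form an infinite set. The terms of highest degree in $N(R)$ therefore cannot cancel for all $R\in\mathcal R$, which gives
$$\deg N_j+jn\le4\quad\text{whenever }N_j\ne0.\tag{4}$$

For fixed $x\in U$, the matrices $q_xq_x^\top=\partial_tN(R_t)$ lie in the span of $N_1(x),\dots,N_p(x)$. If $p\le2$, then $q_x$ cannot take three pairwise non-parallel values. On a polynomial piece it would then stay on one line through the origin, and the curve would contain a segment. Hence $p\ge3$, and (4) gives $n\le1$.

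*Step 3: the two cases.* If $n=0$, then $R_t$ and $\tilde R_u$ are real-valued paths with common end points. They are injective, since $\sigma_t=\operatorname{tr}N(R_t)$ and $\tau_u=\operatorname{tr}N(\tilde R_u)$. So they have the same range, and the two sets of tracks agree.

If $n=1$, consider the polynomial identity
$$\int_a^b|q_x|^2=\int_{\tilde a}^{\tilde b}|\tilde q_x|^2=\sum_{j\ge1}\operatorname{tr}N_j(x)\,R_b(x)^j.$$
If $R_b$ is constant, the right-hand side has degree at most three by (4), so $\beta_2$ and $\tilde\beta_2$ vanish on the block. Otherwise $R_b$ has a real zero $x_*$, and both predictors vanish on the block at $x=x_*$.

In either case, both predictors are linear predictors multiplied by the same factor, $1$ or $x-x_*$. Rescale their parameter intervals to $[0,1]$ and restrict $x$ to a compact subinterval of $U$ on which this factor has no zero. There the two linear predictors have the same regression function, and its curves contain no segment. By Theorem 2.4 they agree up to a common warping and so have the same set of tracks. Multiplying by the squared factor gives the claim for the block. ∎
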